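\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\bias}{\operatorname{bias}}

\title{Nonconvex Distortion Risk Minimization with Heavy-Tailed Noise:\\ Tight Complexity for Every Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many stochastic gradients are needed to find an $\eps$-stationary point of a smooth nonconvex distortion risk. The distortion is arbitrary and need not be concave, Lipschitz or continuous. The gradient noise has only a moment of order $p\in(1,2]$. We give a normalized rank-weighted stochastic approximation (NRSA) method with complexity of order $\eps^{-2}\delta(\eps)^{-\frac{p}{p-1}}$, where $\delta$ is the value of a convex problem over functions on the unit interval. For every distortion, we prove a lower bound against all randomized algorithms that matches up to constant factors and a constant rescaling of $\eps$. Under a plain $p$-th moment bound, it follows that a distortion risk has the same rate as the mean if and only if its distortion function is Lipschitz. We also obtain the exact exponents for the proportional-hazard and Tversky--Kahneman distortions, and show that Prelec's distortion can require a superpolynomial number of samples.
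\end{abstract}

\section{Introduction}

We study the distortion risk minimization problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\ \varphi(x):=\int_0^1Q(x,u)\,w(du),
\end{equation}
where $Q(x,\cdot)$ is the quantile function of a random loss $F(x;\xi)$, and $w$ is a known finite signed measure on $(0,1)$ of total mass one. We call $u\mapsto w((0,u])$ the distortion function. The objective $\varphi$ is smooth and may be nonconvex. Lebesgue measure gives the expected loss. Other choices give the conditional value-at-risk (CVaR) \cite{ru}, the proportional-hazard premium of insurance \cite{wang}, mixtures of quantiles, and rank-dependent objectives with the probability weights of prospect theory \cite{tk,prelec}.

For the expected loss, the complexity of finding an $\eps$-stationary point is $\Theta(\eps^{-4})$ under bounded variance \cite{arjevani}. It is $\Theta(\eps^{-\frac{3p-2}{p-1}})$ when the noise has a bounded $p$-th central moment ($p$-BCM) \cite{zhang,hubler,liuzhou}. Much less is known for other distortions. The rates of \cite{levy,mehta} concern convex losses and bounded spectra, and the stationarity guarantee of \cite{leqi} concerns the empirical objective. Vijayan and Prashanth \cite{vijayan} treat nonconvex problems with score-function gradients, but require two bounded derivatives of the distortion. This excludes the prospect-theory weights, for which Prashanth et al.~\cite{cpt} prove asymptotic convergence. Jiang et al.~\cite{jiang} allow general distortions. They obtain mean squared error $O(k^{-4/7})$ after $k$ steps for a discretized objective, assuming strong curvature and bounded scores. To our knowledge, the optimal nonconvex complexity of (\ref{eq:prob}) for a general distortion has remained open, even under bounded variance.

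Our starting point is the N$^2$SBA method of Liu and Luo \cite{liuluo} for heavy-tailed bilevel optimization. It combines a penalty surrogate \cite{kwon,chen}, which trades bias against amplified noise, with normalized steps, which need only a first-moment bound on the gradient error. Problem (\ref{eq:prob}) has a continuum of lower-level problems, one for each quantile. They are not globally strongly convex, so the theorems of \cite{liuluo} do not apply, but the design does. Penalizing a quantile amounts to replacing a point mass by a density. We optimize over all densities that could replace $w$, and turn the dual of this optimization into a hard instance.

The result is a characterization for each fixed $w$. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma$ the noise level and $p'=p/(p-1)$. The minimax complexity $\N(\eps)$ satisfies
\[
10^{-6}\,\frac{L\Delta}{\eps^2}\Big(\frac{\sigma}{2\delta(860\eps)}\Big)^{p'}
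\ \le\ \N(\eps)\ \le\
\Big\lceil\frac{8L\Delta}{\eps^2}\Big\rceil\Big\lceil\Big(\frac{\bar\sigma}{\delta(\eps/8)}\Big)^{p'}\Big\rceil
\]
for small $\eps$. Here $\delta$ is the modulus in Definition \ref{def:mod}, and $\bar\sigma$ is $2\sigma$ plus a regularity constant. Table \ref{tab} lists some consequences.

\begin{table}[t]
\centering
\caption{Minimax complexity of problem (\ref{eq:prob}) under a $p$-th moment bound (the case $r=p$ of Assumption \ref{asm:noise}). The classes $\M_\beta$ are defined in (\ref{eq:Mbeta}). All parameters other than $\eps$ are fixed.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Distortion & Class & Complexity & Reference\\
\midrule
None (expected loss) & -- & $\Theta(\eps^{-2-p'})$ & \cite{zhang,hubler,liuzhou}\\
Lipschitz & $\M_\beta$ & $\Theta(\eps^{-2-p'})$ & Corollary \ref{cor:dich}\\
Not Lipschitz & $\M_\beta$ & $\omega(\eps^{-2-p'})$ & Corollary \ref{cor:dich}\\
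Power tail of order $\gamma<1$ & $\M_\beta$ & $\Theta\big(\eps^{-2-p'\frac{1-\beta}{\gamma-\beta}}\big)$ & Corollary \ref{cor:tail}\\
Prelec with parameter $\theta<1$ & $\M_0$ & $\exp\big((p'+o(1))\log^{1/\theta}(1/\eps)\big)$ & Corollary \ref{cor:tail}\\
Monotone with a jump & $\M_{-1}$ & $\Theta(\eps^{-2-2p'})$ & Corollary \ref{cor:atom}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The descent argument is that of H\"ubler et al.~\cite{hubler}. The modulus and its duality with linear estimators are modeled on Donoho and Liu \cite{dl}. Averaging sample gradients near a quantile is an established estimation technique \cite{liuhong,noorani}, and quantiles appear as lower-level problems in \cite{shi}. Chen et al.~\cite{highly} improve the bilevel penalty by viewing it as a finite difference. Our lower bound uses the chain of Carmon et al.~\cite{carmon}, with the Bernoulli noise and smooth progress indicators of Arjevani et al.~\cite{arjevani}. Sharp lower bounds for strongly convex lower levels were recently given in \cite{gu,pan}, and do not cover (\ref{eq:prob}).

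\paragraph{Paper Organization} Section \ref{sec:pre} sets up the model. Section \ref{sec:main} presents NRSA and the two bounds. Section \ref{sec:app} evaluates them for specific distortions, and Section \ref{sec:con} discusses what remains open. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_b$ for the norm of $L^b(0,1)$ under Lebesgue measure, and $\bar u=\min\{u,1-u\}$. Fix $p\in(1,2]$ and $r\in[p,\infty]$. Define $b\in[1,p']$ and its conjugate exponent $b'$ by
\[
\frac1b=\frac1r+\frac1{p'},\qquad \frac1{b'}=\frac1p-\frac1r .
\]
The basic case is $r=p$, where $b=1$ and $b'=\infty$.

We first describe how the gradient of a quantile may vary with its level $u$.

\begin{dfn}
A shape class is a nonempty, convex, symmetric set $\M$ of locally absolutely continuous functions on $(0,1)$ that is closed under adding constants and has an envelope $\rho$. This means that $|\psi'|\le\rho$ a.e.\ for all $\psi\in\M$, that
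\[
\bar\rho:=\|\bar u^{1/p}\rho(u)\|_b<\infty,
\]
and that $\Lambda(u):=\int_{1/2}^u\rho$ belongs to both $L^b(0,1)$ and $L^1(|w|)$.
\end{dfn}

The definition covers classes with any number of bounded derivatives. Our main examples are
\begin{equation}\label{eq:Mbeta}
\M_\beta=\{\psi:\ |\psi'(u)|\le\rho_0\,\bar u^{-1-\beta}\ \text{a.e.}\},\qquad \rho_0>0,\quad\beta<1/r,
\end{equation}
which we use only when $\Lambda\in L^1(|w|)$. The class $\M_{-1}$ consists of Lipschitz functions. The class $\M_0$ allows logarithmic growth, as for Gaussian or exponential quantiles, and $\beta>0$ allows Pareto quantiles.

\begin{asm}\label{asm:obj}
Problem (\ref{eq:prob}) satisfies the following conditions.
\begin{enumerate}
\item[(a)] The gradient $\nabla\varphi$ is $L$-Lipschitz, and $\varphi(0)-\inf\varphi\le\Delta$.
\item[(b)] The function $Q(x,u)$ is strictly increasing in $u$ and differentiable in $x$. Its gradient $m(x,u):=\nabla_xQ(x,u)$ satisfies $\nabla\varphi(x)=\int m(x,u)\,w(du)$.
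\item[(c)] For every $x$ and every unit vector $e$, we have $\langle e,m(x,\cdot)\rangle\in\M$.
\end{enumerate}
\end{asm}

\begin{asm}\label{asm:noise}
At a query $x$, the oracle uses fresh randomness to return a pair $(Y,G)$. Here $Y=Q(x,V)$ for an unobserved uniform level $V\in(0,1)$, and
\[
\E[G\mid V=u]=m(x,u),\qquad \|s_x\|_r\le\sigma,\quad\text{where } s_x(u):=\E\big[\|G-m(x,u)\|^p\mid V=u\big]^{1/p}
\]
and $\sigma>0$.
\end{asm}

The intended oracle is $(Y,G)=(F(x;\xi),\nabla F(x;\xi))$. For it, the conditional mean condition is the classical formula for quantile sensitivities \cite{hong}.

When $r=p$, the noise condition reads $\E\|G-\E[G\mid Y]\|^p\le\sigma^p$. This follows from $p$-BCM with constant $\sigma/2$. Conversely, it implies $p$-BCM with constant $\sigma+2\|\Lambda\|_p$, which is finite for $\M_\beta$. Larger $r$ limits how far the noise can concentrate on a few levels.

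We let $\N(\eps)$ be the least $N$ such that, in every dimension, some randomized algorithm making at most $N$ oracle calls achieves $\E\|\nabla\varphi(\hat x)\|\le\eps$ on all instances satisfying both assumptions.

\begin{dfn}\label{def:mod}
The modulus of $w$ over $\M$, and the bias of a weight function $v\in L^{b'}$, are
\[
\delta(\eps)=\inf\Big\{\|\psi\|_b:\ \psi\in\M,\ \int\psi\,dw\ge\eps\Big\},\qquad
\bias(v)=\sup_{\psi\in\M}\Big|\int\psi\,dw-\int_0^1\psi v\,du\Big|.
\]
\end{dfn}

Constant functions show that $\delta(\eps)\le\eps$. We also have $\delta(\eps)>0$. Indeed, if $\psi_j\in\M$ and $\|\psi_j\|_b\to0$, then local equicontinuity gives $\psi_j\to0$ pointwise. Since $|\psi_j|\le|\psi_j(1/2)|+|\Lambda|$, dominated convergence gives $\int\psi_j\,dw\to0$.

\section{Normalized Rank-Weighted Stochastic Approximation}\label{sec:main}

Algorithm \ref{alg} states the method. We explain its origin before giving the upper and lower bounds.

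\begin{algorithm}[t]
\caption{Normalized Rank-Weighted Stochastic Approximation (NRSA)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} weight function $v$, batch size $n$, stepsize $\eta$, iteration number $T$
\STATE set $x_0=0$ and $v_i=\int_{(i-1)/n}^{i/n}v(u)\,du$ for $i=1,\dots,n$
\FOR{$t=0,\dots,T-1$}
\STATE call the oracle $n$ times at $x_t$
\STATE label the responses $(Y_{(i)},G_{(i)})$ so that $Y_{(1)}<\dots<Y_{(n)}$
\STATE $g_t=\sum_{i=1}^nv_iG_{(i)}$
\STATE $x_{t+1}=x_t-\eta\,g_t/\|g_t\|$, with $0/0=0$
\ENDFOR
\STATE \textbf{Return:} $\hat x$ chosen uniformly from $x_0,\dots,x_{T-1}$
\end{algorithmic}
\end{algorithm}

\subsection{The Algorithm Design}

For motivation, suppose that the loss is integrable and that $w$ is a point mass at $\alpha$. The quantile $Q(x,\alpha)$ minimizes
\[
g_\alpha(x,y)=(1-\alpha)y+\E(F(x;\xi)-y)_+
\]
over $y$, and the minimum value is $\int_\alpha^1Q(x,u)\,du$ \cite{ru}. So (\ref{eq:prob}) is a bilevel problem with upper-level function $y$. Since $y+\lambda g_\alpha=\lambda g_{\alpha-1/\lambda}$, the surrogate used by N$^2$SBA is, for $\lambda>1/\alpha$,
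\[
\min_y\Big\{y+\lambda\big(g_\alpha(x,y)-\min_zg_\alpha(x,z)\big)\Big\}=\lambda\int_{\alpha-1/\lambda}^{\alpha}Q(x,u)\,du .
\]
The penalty thus replaces $w$ by a density $v$, and the noise amplification $\lambda$ equals $\|v\|_\infty$.

For a general distortion, different levels need different amounts of smoothing. We therefore allow any $v$ with small bias and make $\|v\|_{b'}$ as small as possible. This choice is made once, without oracle calls. On a mini-batch, a single sort solves all the lower-level problems. The resulting direction is biased and may have infinite variance, and the normalized step tolerates both.

\subsection{Convergence Analysis}

The first lemma bounds the error of the direction, including the error from using ranks in place of the unobserved levels. Put $\bar\sigma=2\sigma+4b\bar\rho$.

\begin{lem}\label{lem:est}
Under Assumptions \ref{asm:obj} and \ref{asm:noise}, every $v\in L^{b'}$ satisfies
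\[
\E\big[\|g_t-\nabla\varphi(x_t)\|\ \big|\ x_t\big]\le\bias(v)+\bar\sigma\,\|v\|_{b'}\,n^{-1/p'} .
\]
\end{lem}

The second lemma shows that the modulus governs the trade-off between these two terms.

\begin{lem}\label{lem:dual}
Every $v\in L^{b'}$ satisfies $\delta(\eps)\|v\|_{b'}\ge\eps-\bias(v)$. Conversely, for each $\eps>0$ there is $v_\eps$ with $\bias(v_\eps)\le\eps$ and $\|v_\eps\|_{b'}\le\eps/\delta(\eps)$.
\end{lem}

\begin{thm}\label{thm:up}
Under Assumptions \ref{asm:obj} and \ref{asm:noise}, run Algorithm \ref{alg} with $\bias(v)\le\eps/8$ and
\[
\eta=\frac{\eps}{2L},\qquad T=\Big\lceil\frac{8L\Delta}{\eps^2}\Big\rceil,\qquad n\ge\Big(\frac{8\bar\sigma\|v\|_{b'}}{\eps}\Big)^{p'} .
\]
Then $\E\|\nabla\varphi(\hat x)\|\le\eps$. In particular, the choice $v=v_{\eps/8}$ gives
\begin{equation}\label{eq:up}
\N(\eps)\le\Big\lceil\frac{8L\Delta}{\eps^2}\Big\rceil\Big\lceil\Big(\frac{\bar\sigma}{\delta(\eps/8)}\Big)^{p'}\Big\rceil .
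\end{equation}
If $p<2$, then (\ref{eq:up}) holds with $3\sigma$ in place of $\bar\sigma$ for all sufficiently small $\eps$.
\end{thm}

\subsection{The Lower Complexity Bound}

The next theorem applies to each distortion and each shape class separately.

\begin{thm}\label{thm:low}
For every $w$, every shape class $\M$ and every $\eps$ with $0<\eps^2\le L\Delta/30000$,
\[
\N(\eps)\ge10^{-6}\,\frac{L\Delta}{\eps^2}\max\Big\{1,\Big(\frac{\sigma}{2\delta(860\eps)}\Big)^{p'}\Big\}.
\]
This remains true if each oracle call also returns the whole function $Q(x,\cdot)$.
\end{thm}

The proof uses a near-minimizer $\psi$ in Definition \ref{def:mod} to decide which levels of the loss carry the next descent direction. These levels have large weight under $w$, yet a sample rarely reveals the direction.

Assumption \ref{asm:noise} does not force $G$ to be the derivative of a sampled loss. For the classes (\ref{eq:Mbeta}), imposing this does not make the problem easier.

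\begin{thm}\label{thm:path}
Let $\M=\M_\beta$ and $0<\eps^2\le L\Delta/120000$. Restrict the instances to those with oracle $(F(x;\xi),\nabla F(x;\xi))$, where $F(\cdot;\xi)$ is locally Lipschitz and almost surely differentiable at each given point. The number of calls required is still at least
\[
10^{-7}\,\frac{L\Delta}{\eps^2}\max\Big\{1,\Big(\frac{\sigma}{4\delta(2000\eps)}\Big)^{p'}\Big\}.
\]
\end{thm}

\section{Application to Specific Risk Measures}\label{sec:app}

In this section $\M=\M_\beta$, and $\eps\to0$ with all other parameters fixed. By Theorem \ref{thm:path}, the results also hold for sample-gradient oracles. We first identify the distortions that have the same rate as the mean.

\begin{cor}\label{cor:dich}
If $w$ has a density $w'\in L^{b'}$, then $\delta(\eps)/\eps\to1/\|w'\|_{b'}$ and $\N(\eps)=\Theta(\eps^{-2-p'})$. Otherwise $\eps^{2+p'}\N(\eps)\to\infty$.
\end{cor}

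For $r=p$, the condition says that the distortion function is Lipschitz. This common assumption is therefore necessary for the risk-neutral rate. For CVaR at level $\alpha$, the factor $\|w'\|_{b'}^{p'}$ in both bounds equals $(1-\alpha)^{-1-p'/r}$.

We next turn to densities that blow up in the tails. Let $W(h)=w(\{u:\bar u<h\})$.

\begin{cor}\label{cor:tail}
Let $w$ be a probability measure with density $w'$.
\begin{enumerate}
\item[(a)] Suppose $w'(u)=O(\bar u^{\gamma-1})$ and $W(h)=\Theta(h^\gamma)$, where $\max\{\beta,0\}<\gamma<1/b$. Then
\[
\N(\eps)=\Theta\Big(\eps^{-2-p'\frac{1/b-\beta}{\gamma-\beta}}\Big).
\]
\item[(b)] Suppose $w((1-y,1))=\exp(-\log^\theta(1/y))$ with $\theta\in(0,1)$, which is Prelec's weighting. If $\beta=0$ and $r<\infty$, then
\[
\log\N(\eps)=\big(p'/b+o(1)\big)\log^{1/\theta}(1/\eps).
\]
\end{enumerate}
\end{cor}

Part (a) covers the proportional-hazard weighting $y^\gamma$. It also covers the Tversky--Kahneman weighting $y^\gamma/(y^\gamma+(1-y)^\gamma)^{1/\gamma}$ whenever that function is increasing. Take their estimate $\gamma=0.61$, with $p=2$ and $\beta=0$. Under bounded variance alone, the complexity is $\Theta(\eps^{-2-2/\gamma})$, an exponent of about $5.28$. If the noise condition holds with $r=10$, Corollary \ref{cor:dich} gives $\Theta(\eps^{-4})$.

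The optimal weights here are explicit. One keeps $w'$ away from the endpoints and spreads the mass of each extreme tail over the adjacent interval of the same length.

Finally, we find the hardest distortions when $m$ is Lipschitz in the level.

\begin{cor}\label{cor:atom}
Let $\beta=-1$. Every probability measure $w$ satisfies $\N(\eps)=O(\eps^{-2-p'(1+1/b)})$. This order is attained whenever $w$ has an atom.
\end{cor}

For $r=p$ the exponent is $\frac{4p-2}{p-1}$, the same as in the bilevel upper bound of \cite{liuluo}.

\section{Conclusion and Future Work}\label{sec:con}

We have reduced the complexity of nonconvex distortion risk minimization to a modulus on the unit interval. A weight function gives the algorithm, and a solution of the dual problem gives the hard instance.

Three limitations remain. The lower bounds use large dimension and one fresh sample per query, so smooth sampled losses that can be queried repeatedly may admit faster methods. When $p=2$, the two bounds have the same dependence on $\sigma$ only if $\bar\rho=O(\sigma)$. Lastly, NRSA needs the noise parameters and the shape class, and we have not studied adaptation to them.

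\appendix

\section{Supporting Lemmas}

\begin{lem}[{\cite[Lemmas 7 and 10]{hubler}}]\label{lem:hub}
For vectors $a$ and $g$, we have $\langle a,g/\|g\|\rangle\ge\|a\|-2\|a-g\|$, with $0/0=0$. Independent centered random vectors $X_i$ satisfy $\E\|\sum_iX_i\|^p\le2\sum_i\E\|X_i\|^p$.
\end{lem}

\begin{lem}[Hardy and Littlewood \cite{hl}]\label{lem:hl}
Extend $v\in L^{b'}(0,1)$ by zero, and let $v^*(y)=\sup_{h>0}\frac1{2h}\int_{y-h}^{y+h}|v|$. Then $\|v^*\|_{b'}\le b\|v\|_{b'}$.
\end{lem}

The constant $b$ is the classical one for one-sided averages, and a centered average is the mean of two one-sided averages.

Let $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $\Psi(s)=0$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-\tau^2/2}d\tau$. For $z\in\R^T$, put $z_0=1$ and
\[
h_i(z)=\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i),\qquad H=\sum_{i=1}^Th_i .
\]

\begin{lem}[{\cite[Lemmas 1--3]{carmon}, \cite[Lemma 2]{arjevani}}]\label{lem:chain}
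We have $H(0)-\inf H\le12T$ and $\|\nabla H\|\le23\sqrt T$, and $\nabla H$ is $152$-Lipschitz. If $|z_T|<1$, then some $j$ satisfies $|z_j|<1$ and $|\partial_jH(z)|>1$. Moreover, $0\le\Psi\le e$, $0\le\Psi'\le\sqrt{54/e}$, $0\le\Phi\le\sqrt{2\pi e}$ and $0\le\Phi'\le\sqrt e$.
\end{lem}

At most one of the two products in $h_i$ is nonzero, so $|h_i|\le12$ and $\|\nabla h_i\|\le23$.

\section{Proofs for the Upper Bound}

\subsection{The Proof of Lemma \ref{lem:est}}

Fix $x=x_t$ and drop it from the notation. Sorting the losses also sorts their levels, so $V_{(1)}<\dots<V_{(n)}$. Put $V_n(u)=V_{(\lceil nu\rceil)}$. Then $g_t-\nabla\varphi=E_1+E_2+E_3$, where
\[
E_1=\sum_iv_i\big(G_{(i)}-m(V_{(i)})\big),\quad
E_2=\int_0^1v(u)\big(m(V_n(u))-m(u)\big)du,\quad
E_3=\int_0^1vm\,du-\int m\,dw .
\]
Testing against unit vectors gives $\|E_3\|\le\bias(v)$.

\emph{The noise term.} Given all the levels, the summands of $E_1$ are independent and centered. Lemma \ref{lem:hub}, Jensen's inequality and H\"older's inequality give
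\[
\E[\|E_1\|\mid\text{levels}]\le2\Big(\sum_i|v_i|^ps(V_{(i)})^p\Big)^{1/p}\le2\,\|(v_i)_i\|_{\ell^{b'}}\,\|(s(V_{(i)}))_i\|_{\ell^r}.
\]
H\"older's inequality on each cell gives $\|(v_i)_i\|_{\ell^{b'}}\le n^{-1/b}\|v\|_{b'}$. The last norm does not depend on the ordering, so its expectation is at most $n^{1/r}\sigma$. Hence $\E\|E_1\|\le2\sigma\|v\|_{b'}n^{-1/p'}$.

\emph{The rank term.} Let $C_n$ be the empirical distribution function of the levels, and put $D(y)=|C_n(y)-y|$. If $V_n(u)<y<u$, then $C_n(y)\ge u$. If $u<y<V_n(u)$, then $C_n(y)<u$. In both cases $|u-y|\le D(y)$.

Assumption \ref{asm:obj}(c) gives $\|m(u')-m(u)\|\le|\int_u^{u'}\rho|$. By Fubini's theorem,
\[
\|E_2\|\le\int_0^1\rho(y)\int_{|u-y|\le D(y)}|v(u)|\,du\,dy\le2\int_0^1\rho(y)D(y)v^*(y)\,dy .
\]
Taking expectations and using H\"older's inequality and Lemma \ref{lem:hl}, we obtain
\begin{equation}\label{eq:rank}
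\E\|E_2\|\le2b\,\|v\|_{b'}\,\|\rho\,\E D\|_b .
\end{equation}
Since $nC_n(y)$ is binomial,
\begin{equation}\label{eq:D}
\E D(y)\le\min\{2\bar y,\sqrt{\bar y/n}\}\le(2\bar y)^{1-2/p'}(\bar y/n)^{1/p'}\le2\bar y^{1/p}n^{-1/p'} .
\end{equation}
Thus $\E\|E_2\|\le4b\bar\rho\|v\|_{b'}n^{-1/p'}$. Adding the three bounds proves the lemma. \qed

\subsection{The Proof of Lemma \ref{lem:dual}}

If $\psi$ is feasible in Definition \ref{def:mod}, then $\eps\le\int\psi\,dw\le\bias(v)+\|v\|_{b'}\|\psi\|_b$. This gives the first claim.

For the converse, let $X$ be the linear span of $\M$, and let $|\cdot|_\M$ be the Minkowski functional of $\M$ on $X$. Equip $X\times L^b$ with the seminorm
\[
P(\psi,\chi)=\max\{|\psi|_\M,\ \|\chi\|_b/\delta(\eps)\}.
\]
If $P(\psi,\psi)<1$, then $\pm\psi\in\M$ and $\|\psi\|_b<\delta(\eps)$, so $|\int\psi\,dw|<\eps$. Hence the functional $(\psi,\psi)\mapsto\int\psi\,dw$ on the diagonal is bounded by $\eps P$.

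The Hahn--Banach theorem extends it to a functional $\ell_1(\psi)+\ell_2(\chi)$ with the same bound. Since $b<\infty$, we can write $\ell_2(\chi)=\int\chi v_\eps\,du$ with $\|v_\eps\|_{b'}\le\eps/\delta(\eps)$. For $\psi\in\M$, we then have $|\int\psi\,dw-\int\psi v_\eps\,du|=|\ell_1(\psi)|\le\eps$. \qed

\subsection{The Proof of Theorem \ref{thm:up}}

Lemma \ref{lem:est} gives $\E\|g_t-\nabla\varphi(x_t)\|\le\eps/4$. By smoothness and Lemma \ref{lem:hub},
\[
\varphi(x_{t+1})\le\varphi(x_t)-\eta\|\nabla\varphi(x_t)\|+2\eta\|g_t-\nabla\varphi(x_t)\|+L\eta^2/2 .
\]
Summing over $t$ and taking expectations yields
\[
\E\|\nabla\varphi(\hat x)\|\le\frac{\Delta}{\eta T}+\frac\eps2+\frac{L\eta}2\le\eps .
\]
Lemma \ref{lem:dual} now gives (\ref{eq:up}).

If $p<2$, then (\ref{eq:D}) and dominated convergence show that $n^{1/p'}\|\rho\,\E D\|_b\to0$. By (\ref{eq:rank}), Lemma \ref{lem:est} then holds with $3\sigma$ in place of $\bar\sigma$ for all large $n$, uniformly in $v$. The batch size $\lceil(3\sigma/\delta(\eps/8))^{p'}\rceil$ tends to infinity as $\eps\to0$, which proves the last claim. \qed

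\section{Proofs for the Lower Bounds}

\subsection{The Hard Objective}\label{app:hard}

We split $H$ into a part that reveals no new coordinate and a part whose gradient is bounded independently of $T$. Define
\[
\Gamma_i(z)=\Big(1-16\sum_{l\ge i}(|z_l|-\tfrac14)_+^2\Big)_+^2,\qquad H_1=\sum_{i=1}^T\Gamma_ih_i,\qquad H_0=H-H_1 .
\]

\begin{lem}\label{lem:split}
The function $H_1$ has a Lipschitz gradient, with $|H_1|\le12$ and $\|\nabla H_1\|\le215$. If $j\ge0$ and $|z_l|\le1/4$ for all $l>j$, then $\partial_lH_0(z)=0$ for $l>j$ and $\partial_lH_1(z)=0$ for $l>j+1$.
\end{lem}

\begin{proof}
Each $\Gamma_i$ has a Lipschitz gradient, with $0\le\Gamma_i\le1$ and $\|\nabla\Gamma_i\|\le16$. The product $\Gamma_ih_i$ and its gradient vanish unless $|z_{i-1}|>1/2$ and $|z_l|<1/2$ for all $l\ge i$. At most one $i$ has this property. The bounds follow, since $23+12\cdot16=215$.

Now suppose that $|z_l|\le1/4$ for $l>j$. For $i>j$ we have $\Gamma_i=1$ and $\nabla\Gamma_i=0$, so $(1-\Gamma_i)h_i$ has zero gradient. For $i\le j<l$ we have $\partial_l\Gamma_i=\partial_lh_i=0$. This proves the claim for $H_0$. For $i>j+1$ we have $\nabla h_i=0$. Hence $\partial_lH_1=\partial_lH=0$ for $l>j+1$.
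\end{proof}

Divide $\R^d$ into $T$ blocks of dimension $d_0$. Let $u_i$ be a unit vector in block $i$, and put $U=[u_1,\dots,u_T]$. With $R=230\sqrt T$, define
\[
\nu(y)=\sqrt{1+\|y\|^2/R^2},\qquad\pi(y)=y/\nu(y),\qquad f(y)=H(U^\top\pi(y))+\|y\|^2/10 .
\]
The following facts are from \cite{carmon,arjevani}. We include the argument because we need them in deterministic form.

\begin{lem}\label{lem:f}
The gradient of $f$ is $155$-Lipschitz, and $f(0)-\inf f\le12T$. If $z=U^\top\pi(y)$ satisfies $|z_T|<1$, then $\|\nabla f(y)\|\ge1/2$.
\end{lem}

\begin{proof}
The Jacobian of $\pi$ is $J=(I-\pi\pi^\top/R^2)/\nu$. It has norm at most $1/\nu$, and differentiating once more shows that it is $(3/R)$-Lipschitz. We have $\nabla f=JU\nabla H(z)+y/5$ and $\|\nabla H\|\le R/10$. So $\nabla f$ has Lipschitz constant at most $152+3/10+1/5$. The gap bound follows from Lemma \ref{lem:chain}.

If $\|y\|>R/2$, then $\|\nabla f\|\ge(R/10)(1-2/\sqrt5)>1/2$. Otherwise $\nu\le\sqrt5/2$. Take $j$ from Lemma \ref{lem:chain}. Since $\|z\|\le R$,
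\[
|\langle u_j,\nabla f\rangle|=\Big|\frac{\partial_jH-z_j\langle z,\nabla H\rangle/R^2}{\nu}+\frac{\nu z_j}5\Big|\ge\frac{0.9}{\nu}-\frac\nu5>\frac12 .\qedhere
\]
\end{proof}

Set $\ell=620\eps/L$ and $T=\lfloor L\Delta/(29760\eps^2)\rfloor\ge1$. Write $z(x)=U^\top\pi(x/\ell)$ and
\[
a(x)=4\eps\ell\,H_1(z(x)),\qquad A(x)=4\eps\ell\,f(x/\ell)-a(x).
\]
Then $A+a$ is $L$-smooth with initial gap at most $\Delta$. Moreover, $|a|\le a_{\max}:=48\eps\ell$ and $\|\nabla a\|\le860\eps$.

\begin{lem}\label{lem:prog}
Suppose that each oracle call draws an independent seed $\omega$ from a fixed law and returns
\[
G=\nabla A(x)+B(\omega)c(\omega)\nabla a(x),
\]
together with any fixed function of $(x,z(x),\omega)$. Here $c$ is scalar, $B\in\{0,1\}$ and $\Pr(B=1)\le\bar q$. Let the $u_i$ be independent and uniform on their unit spheres. If $N\le T/(8\bar q)$ and $d_0\ge128TR^2(N+1)$, then the output of any algorithm making $N$ calls satisfies $\|\nabla(A+a)(\hat x)\|\ge2\eps$ with probability at least $3/4$.
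\end{lem}

\begin{proof}
Denote the queries by $x_1,\dots,x_N$ and the output by $x_{N+1}$. Let $j_k=B_1+\dots+B_{k-1}$. Markov's inequality gives $\Pr(j_{N+1}\ge T)\le1/8$.

Consider a modified oracle which, at call $k$, keeps only the first $j_k$ coordinates of $\nabla H_0$ and the first $j_k+1$ coordinates of $\nabla H_1$. Its response depends on $U$ only through $z(x_k)$ and the columns $u_i$ with $i\le j_{k+1}$.

Run the algorithm with this oracle. Fix $l$, and condition on all seeds, on the algorithm's randomness, and on all columns except $u_l$. The last index $K\le N+1$ with $j_K<l$ is then fixed. Let $\pi_k$ be block $l$ of $\pi(x_k/\ell)$. For $k\le K$, the vector $\pi_k$ is determined by the numbers $\langle u_l,\pi_i\rangle$ with $i<k$.

Apply Gram--Schmidt to $\pi_1,\dots,\pi_K$, adding a new direction by a fixed rule whenever a vector lies in the previous span. This gives orthonormal $e_1,\dots,e_K$, where $e_k$ is determined by the numbers $\langle u_l,e_i\rangle$ with $i<k$. By induction, given these numbers, the remaining component of $u_l$ is uniform on a sphere orthogonal to $e_1,\dots,e_{k-1}$. So $(\langle u_l,e_k\rangle)_{k\le K}$ has the law of the first $K$ coordinates of a uniform unit vector. Since $\|\pi_k\|\le R$,
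\[
\E\max_{k\le K}z_l(x_k)^2\le R^2(N+1)/d_0 .
\]

By Markov's inequality and a union bound over $l$, with probability at least $7/8$ we have $|z_l(x_k)|\le1/4$ for all $k\le N+1$ and all $l>j_k$. On this event, Lemma \ref{lem:split} shows that every discarded coordinate was zero, so the modified and true runs coincide. Therefore $|z_T(\hat x)|\le1/4$ with probability at least $3/4$, and Lemma \ref{lem:f} applies.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:low}}

Take any $\delta'>\delta(860\eps)$. Choose $\psi_0\in\M$ with $\int\psi_0\,dw\ge860\eps$ and $\|\psi_0\|_b\le\delta'$. Put $\psi=\psi_0/\int\psi_0\,dw$, and define
\[
Q(x,u)=A(x)+a(x)\psi(u)+u+\frac{a_{\max}}{860\eps}\Lambda(u).
\]
Then $\partial_uQ\ge1$ almost everywhere, and $\varphi=A+a+\text{const}$. Also $m=\nabla A+\psi\nabla a$. For a unit vector $e$, the function $\langle e,m(x,\cdot)\rangle$ is a constant plus $c\psi_0$ with $|c|\le1$, so it lies in $\M$. Thus Assumption \ref{asm:obj} holds.

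Define the probability of revealing $\nabla a$ at level $u$ by
\begin{equation}\label{eq:q}
q(u)=\min\Big\{1,\ \Big(\frac{2\delta'}\sigma\Big)^{p'}\Big(\frac{|\psi_0(u)|}{\delta'}\Big)^b\Big\}.
\end{equation}
The oracle draws a uniform $V$ and then $B\sim\mathrm{Bernoulli}(q(V))$. It returns
\begin{equation}\label{eq:oracle}
Y=Q(x,V),\qquad G=\nabla A(x)+\frac{B}{q(V)}\psi(V)\nabla a(x),
\end{equation}
where the last term is zero if $q(V)=0$. Clearly $\E[G\mid V]=m(x,V)$.

There is no noise at levels where $q\in\{0,1\}$. At other levels,
\[
\E|B/q-1|^p=(1-q)+(1-q)^pq^{1-p}\le2q^{1-p}.
\]
Since $|\psi|\,\|\nabla a\|\le|\psi_0|$ and $1-b/p'=b/r$, at those levels we obtain
\[
s_x(u)\le2|\psi_0(u)|\,q(u)^{-1/p'}=\sigma\big(|\psi_0(u)|/\delta'\big)^{b/r}.
\]
Hence $\|s_x\|_r\le\sigma$, and Assumption \ref{asm:noise} holds.

By (\ref{eq:q}), $\Pr(B=1)\le\bar q:=\min\{1,(2\delta'/\sigma)^{p'}\}$. The whole function $Q(x,\cdot)$ is determined by $x$ and $z(x)$. So Lemma \ref{lem:prog} gives $\E\|\nabla\varphi(\hat x)\|\ge3\eps/2$ for any algorithm with $N\le T/(8\bar q)$ calls. This expectation includes $U$, so the same bound holds for some fixed $U$. Finally, use $T\ge L\Delta/(59520\eps^2)$ and let $\delta'\downarrow\delta(860\eps)$. \qed

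\subsection{The Proof of Theorem \ref{thm:path}}

We produce the Bernoulli factor in (\ref{eq:oracle}) by differentiating a fine staircase with a random phase, as in dithered quantization. Construct $A$ and $a$ as in Appendix \ref{app:hard}, with $L/2$ and $\Delta/2$ in place of $L$ and $\Delta$. Put $\delta'=\delta(2000\eps)$.

\emph{Step 1: smooth ingredients.} The derivative of any member of $\M_\beta$ is an a.e.\ limit of functions in $C_c^\infty(0,1)$ bounded by $\rho$. We integrate these from $1/2$, keeping the value at $1/2$. By dominated convergence, the results converge to the given member in $L^b$ and in $L^1(|w|)$.

Apply this to a near-minimizer for $\delta(2000\eps)$, and divide by two. We obtain a smooth $\psi_0$, constant near each endpoint, with
\[
|\psi_0'|\le\rho/2,\qquad\int\psi_0\,dw\ge860\eps,\qquad\|\psi_0\|_b\le\delta'.
\]
Define $\psi$, $q$ and $\bar q$ as before, with $\sigma/2$ in place of $\sigma$. Then increase $q$ to a smooth function with values in $(0,1]$, constant near each endpoint, such that $\int q\le2\bar q$. The moment $\E|B/q-1|^p$ decreases in $q$. Hence the uniformly continuous function
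\[
\tilde s(u)=860\eps\,|\psi(u)|\,\E\big[|B/q(u)-1|^p\mid V=u\big]^{1/p}
\]
satisfies $\|\tilde s\|_r\le\sigma/2$.

Let $\chi=(1-q)\psi$. Choose a smooth bijection $S:(0,1)\to\R$ in $L^1(|w|)$ with $S'\ge1+(a_{\max}+1)|\psi'|+|\chi'|$. This is possible because $S$ may diverge arbitrarily slowly at the endpoints.

\emph{Step 2: the sampled loss.} Let $e_q$ be the continuous $1$-periodic function equal to $\min\{s/q,1\}-s$ for $s\in[0,1]$. For $\tau\in(0,1)$, and for $\xi=(V,Z)$ uniform on $(0,1)^2$, define
\[
F(x;\xi)=A(x)+S(V)+\psi(V)\Big[a(x)+\tau\,e_{q(V)}\big(a(x)/\tau+Z\big)\Big].
\]
For fixed $x$, the fractional part $Z'$ of $a(x)/\tau+Z$ is uniform and independent of $V$. Put $B=\mathbf 1\{Z'<q(V)\}$. Almost surely, $\nabla F$ equals the vector $G$ in (\ref{eq:oracle}).

Set $Z''=Z'/q(V)$ if $B=1$, and $Z''=(1-Z')/(1-q(V))$ otherwise. Then $Z''$ is uniform and independent of $(V,B)$, and
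\begin{equation}\label{eq:Y}
F(x;\xi)-A(x)=P:=S(V)+a\psi(V)+\tau Z''\chi(V),\qquad a=a(x).
\end{equation}
The law of $(V,B,Z'')$ does not depend on $x$. So the responses have the law required by Lemma \ref{lem:prog}, with $2\bar q$ in place of $\bar q$.

\emph{Step 3: the objective.} Treat $a\in[-a_{\max},a_{\max}]$ as a parameter. Given $Z''$, the map $V\mapsto P$ is a smooth bijection onto $\R$ with derivative at least one. The distribution function of $P$ is the average of the inverse maps. By the implicit function theorem, the quantile function $S_\tau(a,u)$ of $P$ is smooth in $(\tau,a,u)$, including at $\tau=0$, where it equals $S(u)+a\psi(u)$.

Near each endpoint, $\psi$ and $\chi$ are constant. Changing $a$ therefore only translates each far tail of $P$. Consequently
\[
D_\tau(a,u):=\partial_aS_\tau(a,u)-\psi(u)
\]
vanishes for $u$ outside a fixed compact subset of $(0,1)$. As $\tau\to0$, it tends to zero uniformly, together with its first derivatives in $a$ and $u$.

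The loss has quantile function $Q=A+S_\tau(a,\cdot)$, so
\[
m=\nabla A+(\psi+D_\tau)\nabla a,\qquad
\varphi(x)=A(x)+a(x)+\text{const}+\int_0^{a(x)}\!\!\int D_\tau(s,u)\,w(du)\,ds .
\]
Recall that $a$ is bounded and that $\nabla a$ is bounded and Lipschitz. Hence the last term, its gradient, and the Lipschitz constant of its gradient all tend to zero uniformly. Also, $\rho$ is bounded away from zero on compact sets. For small $\tau$, Assumption \ref{asm:obj} therefore holds, and $\|\nabla\varphi-\nabla(A+a)\|\le\eps/2$.

\emph{Step 4: the oracle.} Let $k$ be a function with $k'\in C_c^\infty(\R)$. Differentiate the identity $\E k(P)=\int k(S_\tau(a,u))\,du$ in $a$. Using $\E[B\mid V,Z'']=q(V)$, we get
\[
\E\big[k'(P)\,\psi(V)B/q(V)\big]=\int_0^1k'(S_\tau(a,u))\,\partial_aS_\tau(a,u)\,du .
\]
Thus $\E[G\mid V']=m(x,V')$, where $V'$ is the true level of the loss, defined by $P=S_\tau(a,V')$.

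By (\ref{eq:Y}), $|V'-V|\le2\tau\|\chi\|_\infty$. Moreover,
\[
G-m(x,V')=\Big[\psi(V)\Big(\frac B{q(V)}-1\Big)+\psi(V)-\psi(V')-D_\tau(a,V')\Big]\nabla a .
\]
Condition first on $(V,Z'')$, which determines $V'$. Minkowski's inequality and uniform continuity then give $s_x(u)\le\tilde s(u)+o(1)$, uniformly in $x$ and $u$. So Assumption \ref{asm:noise} holds for small $\tau$.

These estimates are uniform in $U$. If $N\le T/(16\bar q)$, Lemma \ref{lem:prog} gives $\E\|\nabla\varphi(\hat x)\|\ge\frac34\cdot\frac32\eps>\eps$. Here $T\ge L\Delta/(238080\eps^2)$ and $\bar q=\min\{1,(4\delta'/\sigma)^{p'}\}$, which proves the theorem. \qed

\section{Proofs for Results on Specific Risk Measures}

By Theorems \ref{thm:up} and \ref{thm:low}, it suffices to estimate $\delta$.

\subsection{The Proof of Corollary \ref{cor:dich}}

Let $\chi\in C_c^\infty(0,1)$ satisfy $\int\chi\,dw=1$. Then $\eps\chi\in\M_\beta$ for small $\eps$. Hence $\limsup\delta(\eps)/\eps\le1/K$, where
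\[
K=\sup\Big\{\int\chi\,dw:\ \chi\in C_c^\infty(0,1),\ \|\chi\|_b\le1\Big\}.
\]
By the duality of $L^b$ and $L^{b'}$, the number $K$ is finite exactly when $w$ has a density in $L^{b'}$, and then $K=\|w'\|_{b'}$. In that case $\bias(w')=0$, and Lemma \ref{lem:dual} gives $\delta(\eps)\ge\eps/K$. Otherwise $\delta(\eps)/\eps\to0$. \qed

\subsection{The Proof of Corollary \ref{cor:tail}}

In both parts there are constants $C$ and $\gamma<1/b$ such that
\begin{equation}\label{eq:reg}
w'(u)\le C\,W(\bar u)/\bar u,\qquad W(y)\le C\,W(h)(y/h)^\gamma\quad(0<h\le y\le1/2).
\end{equation}
This is immediate in (a). In (b), $W(h)=\Theta(\exp(-\log^\theta(1/h)))$. The first inequality follows by differentiation at each endpoint. The second holds for every $\gamma>0$, because $s\mapsto s^\theta$ is subadditive and sublinear.

For $h\le1/2$, define
\[
\psi_h(u)=\mathbf 1\{\bar u<h\}\,\rho_0\int_{\bar u}^hy^{-1-\beta}dy,\qquad I(h)=\int\psi_h\,dw=\rho_0\int_0^hW(y)y^{-1-\beta}dy .
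\]
We have $\psi_h\in\M_\beta$. Since $\beta<1/b$, scaling gives $\|\psi_h\|_b=\Theta(h^{1/b-\beta})$. Therefore
\begin{equation}\label{eq:d1}
\delta(I(h))=O(h^{1/b-\beta}).
\end{equation}

Form $v$ from $w'$ as follows. Remove the mass of each tail $\{\bar u<h/2\}$, and spread it uniformly over the adjacent interval in $\{h/2<\bar u<h\}$. Moving mass from $u$ in this way changes the value of any $\psi\in\M_\beta$ by at most $\psi_h(u)$. So $\bias(v)\le I(h)$.

By (\ref{eq:reg}), $w'(u)=O(W(h/2)h^{-\gamma}\bar u^{\gamma-1})$ when $\bar u\ge h/2$. Since $\gamma<1/b$, it follows that $\|v\|_{b'}=O(W(h/2)h^{-1/b})$. Restricting the integral defining $I(h)$ to $[h/2,h]$ gives $I(h)=\Omega(W(h/2)h^{-\beta})$. Lemma \ref{lem:dual} now yields
\begin{equation}\label{eq:d2}
\delta(2I(h))\ge I(h)/\|v\|_{b'}=\Omega(h^{1/b-\beta}).
\end{equation}

In (a), $I(h)=\Theta(h^{\gamma-\beta})$. So (\ref{eq:d1}) and (\ref{eq:d2}) give $\delta(\eps)=\Theta(\eps^{(1/b-\beta)/(\gamma-\beta)})$.

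In (b), $I(h)=\Theta\big(\int_{\log(1/h)}^\infty e^{-s^\theta}ds\big)$, so $\log(1/I(h))\sim\log^\theta(1/h)$. Hence $\log(1/\delta(\eps))\sim b^{-1}\log^{1/\theta}(1/\eps)$, which dominates $\log(1/\eps)$. \qed

\subsection{The Proof of Corollary \ref{cor:atom}}

Divide $(0,1)$ into $k=\lceil2\rho_0/\eps\rceil$ equal cells. Let $v$ spread the $w$-mass of each cell uniformly over that cell. Then $\bias(v)\le\eps/2$ and $\|v\|_{b'}\le k^{1/b}$. Lemma \ref{lem:dual} gives $\delta(\eps)=\Omega(\eps^{1+1/b})$.

If $w(\{\alpha\})=c>0$, then $\psi(u)=(\eps/c-\rho_0|u-\alpha|)_+$ is feasible in Definition \ref{def:mod}. Its $L^b$ norm is $O(\eps^{1+1/b})$. \qed

\end{document}
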